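# The limits of domain decomposition for entropic unbalanced optimal transport with nonsmooth penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medina, Nguyen and Schmitzer proved that domain decomposition solves entropic unbalanced optimal transport on finite spaces, for any choice of partitions, if both marginal penalties are finite and differentiable. We determine how far this extends. On finite spaces, and for all convex penalties that are subdifferentiable at the positive points of their domains, we characterize the decompositions that guarantee convergence. For total variation penalties, any two source points must share a cell.

We also compute the error that remains otherwise. Take total variation penalties of weight $\lambda$, a source of mass one, targets of mass at most one and non-negative costs. The worst limiting error of a connected decomposition is then exactly $2\lambda\gamma$, where $\gamma$ is the largest mass that each of two sets can carry if no cell meets both. Staggered grids asymptotically attain the worst value $\gamma=1/2$. The best value for $K\ge2$ partitions into vanishingly small cells is $2^{-K}$.

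Failure also occurs for the quadratic cost on a one-dimensional grid, starting from the product measure, for partial transport or suitably weighted total variation penalties. In an explicit example with short intervals as cells, every iterate has asymptotically at least $7/4$ times the optimal transport cost, for any step sizes in $[0,1]$.

## 1 Introduction

### 1.1 Motivation

**Unbalanced optimal transport.** Unbalanced transport replaces the marginal constraints of the Kantorovich problem by penalties, generated by convex entropy functions $\varphi_1$ and $\varphi_2$ [8]. After entropic regularization it can be solved by scaling algorithms [6]. The Kullback–Leibler penalty is smooth, but several other standard choices have kinks. These include total variation, range constraints, and the inequality constraints of partial transport [5, 7].

**Domain decomposition.** Benamou's method [2] improves a transport plan by re-optimizing it on the cells of several partitions of the source space. Without regularization, its discrete version can stop at a non-optimal plan. Bonafini and Schmitzer [4] showed that entropic regularization removes this obstruction in the balanced case, provided the cells overlap in a connected pattern. The iteration can still slow down as the cells shrink [3, 10], but it converges at each fixed resolution.

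Medina, Nguyen and Schmitzer [9] extended the method to unbalanced transport. For finite, differentiable entropy functions on finite spaces, they proved convergence of a sequential algorithm and of several parallel variants with adaptive weights. In their setting even a single partition suffices. They introduce differentiability as a simplification of the analysis [9, Section 3.2].

Convergence is thus known for smooth penalties and, under connectivity, for hard constraints. One might expect connected partitions to handle the penalties in between. We show that they do not, and that no choice of weights repairs this.

**Related work on coordinate descent.** It is classical that block minimization can stall when a nonsmooth term couples the blocks; see [16]. For problems with one linear coupling constraint, updates along a connected graph suffice if the objective is smooth and separable [11]. Nonsmooth separable terms can be treated by allowing all pairs of coordinates [12, 17]. These results are the closest precedents for the sufficient conditions below. Our main contributions are the converse statements, the exact error, and the example on a grid.

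### 1.2 Outline

Section 2 fixes the setting. All spaces are finite, cell problems are solved exactly, and entropy functions are subdifferentiable at the positive points of their domains.

**Characterization of convergence.** Section 3 proves that the following conditions are necessary and sufficient for convergence to the minimizer, for all data and all feasible initial plans (Theorem 8).

| Target entropy $\varphi_2$ | Source entropy $\varphi_1$ | Condition on the cells |
|---|---|---|
| no kink | arbitrary | none |
| has a kink | no kink, or an equality constraint | connected |
| has a kink | any other | any two points share a cell |

The setting of [9] lies in the first row, and the finite case of [4] in the second. Total variation and partial transport lie in the third, whose condition cannot be met by two nontrivial partitions.

**The exact error for total variation.** Section 4 treats total variation penalties of weight $\lambda$, a source of mass one and targets of mass at most one. For connected decompositions, the worst limiting error equals $2\lambda$ times a combinatorial separation number (Theorem 11). For a large uniform source and cells of at most $b$ points, an error of at most $2\lambda\eta$, with $\eta\le1/4$, requires
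$$\Theta\big(\max\{1,\,1/(b\eta)\}\,\log(1/\eta)\big)$$
partitions, and this many suffice (Theorem 13).

**Quadratic cost on a grid.** The preceding lower bounds use specially constructed costs and initial plans. Section 5 considers the quadratic cost on a one-dimensional grid, with the product initialization used in [9, Section 4.2]. For the penalties of Assumption 14, we bound the mass that any iterate can draw from one side of the target (Theorem 15). This yields an error that persists as the mesh size, cell size and regularization tend to zero (Corollary 16).

## 2 Background

### 2.1 Setting and notation

- $X$ and $Y$ are finite sets carrying measures $\mu$ and $\nu$ of full support. Total mass is denoted by $\|\cdot\|$.
- The cost is $c:X\times Y\to[0,\infty)$, and $\varepsilon>0$.
- A *plan* is a non-negative measure $\pi$ on $X\times Y$. Its marginals are $\mathrm P_X\pi=u\mu$ and $\mathrm P_Y\pi=v\nu$, which defines the densities $u$ and $v$.
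- We write $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$ and $\mathrm{KL}(\pi|\sigma)=\sum(\pi\log(\pi/\sigma)-\pi+\sigma)$.

### 2.2 Entropic unbalanced optimal transport

**Definition 1 (Entropy functions and kinks).** An *entropy function* is a convex, lower semicontinuous $\varphi:\mathbb R\to\mathbb R\cup\{\infty\}$ whose domain lies in $[0,\infty)$ and contains a positive number. Throughout, we also require $\partial\varphi(s)\neq\emptyset$ for every positive $s\in\operatorname{dom}\varphi$.

A *kink* is a point $s>0$ at which $\partial\varphi(s)$ has more than one element. We call $\varphi$ an *equality constraint* if its domain is a single point.

If the domain contains a positive endpoint, that endpoint is a kink. Our main examples are, for $\lambda>0$,
$$\varphi^{\mathrm{TV}}_\lambda(s)=\lambda|s-1|\ \text{ on }[0,\infty),\qquad \varphi^{\mathrm{par}}_\lambda(s)=\lambda(1-s)\ \text{ on }[0,1],$$
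both extended by $+\infty$. They describe total variation penalties and partial transport.

The objective is
$$E(\pi)=\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)+\sum_x\varphi_1(u(x))\mu(x)+\sum_y\varphi_2(v(y))\nu(y).$$
A plan is *feasible* if $E(\pi)<\infty$. The function $E$ is strictly convex and continuous on its domain, and it has compact sublevel sets. If feasible plans exist, it has a unique minimizer $\pi^\dagger$. At a plan with positive entries, the first two terms of $E$ have the gradient
$$g=c+\varepsilon\log\frac{\pi}{\mu\otimes\nu}.\tag{1}$$

### 2.3 Domain decomposition

**Definition 2 (Decompositions).** A *decomposition* is a list of $K$ partitions of $X$. Their members are called *cells*. Join two points of $X$ if some cell contains both. The decomposition is *connected*, or *complete*, if the resulting graph is.

For a feasible $\pi$ and $J\subset X$, let $S_J\pi$ be the minimizer of $E$ among the plans that agree with $\pi$ outside $J\times Y$. This is the cell problem of [9]. We call $\pi$ *$J$-optimal* if $S_J\pi=\pi$, and *stationary* if it is $J$-optimal for every cell.

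**Definition 3 (Runs).** A *run* is a sequence of feasible plans with
$$\pi^{k+1}=\pi^k+\sum_{J\in\mathcal B_k}\theta^k_J\,(S_J\pi^k-\pi^k),\qquad\theta^k_J\in[0,1],\tag{2}$$
where each *batch* $\mathcal B_k$ is a nonempty family of disjoint cells. It is *admissible* if every cell occurs in the batches with bounded gaps and
$$E(\pi^{k+1})\le\frac1{|\mathcal B_k|}\sum_{J\in\mathcal B_k}E(S_J\pi^k)\quad\text{for all }k.\tag{3}$$

The sequential algorithm of [9] uses one cell per batch with weight one, so it is admissible. The weights $1/|\mathcal B_k|$ satisfy (3) by Jensen's inequality, as observed in [9, Section 3.4]. Hence the strategies called `safe`, `swift`, `opt`, `linesearch` and `staggered` there are admissible as well. Our counterexamples apply to all runs, including `greedy`.

## 3 Characterization of convergence

### 3.1 Properties of stationary plans

**Lemma 4 (Cluster points).** Every admissible run is bounded. Each of its cluster points $\pi$ is stationary and satisfies $E(\pi)=\lim_kE(\pi^k)$.

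*Proof.* By (3), all $\pi^k$ and $S_J\pi^k$ lie in the compact set $\{E\le E(\pi^0)\}$. Let $M$ bound the entries of the plans in this set. There $E$ is $(\varepsilon/M)$-strongly convex in the Euclidean norm, so for $J\in\mathcal B_k$,
$$\frac{\varepsilon}{2M}|S_J\pi^k-\pi^k|^2\le E(\pi^k)-E(S_J\pi^k)\le|X|\,\big(E(\pi^k)-E(\pi^{k+1})\big)\to0.$$
Thus $\pi^{k+1}-\pi^k\to0$. Fix a cell $J$. Since $J$ occurs with bounded gaps, $\pi$ is a limit of $J$-optimal plans $\sigma^n$.

Suppose that $d=S_J\pi-\pi\neq0$. The function $E$ is a finite sum of terms $\psi\circ\ell$, with $\ell$ a linear form and $\psi$ convex on $\mathbb R$. If $\ell(d)=0$, adding $d/2$ does not change such a term. Otherwise $\ell(\pi+d/2)$ is interior to $\operatorname{dom}\psi$. Therefore
$$E(\sigma^n+d/2)-E(\sigma^n)\to E(\pi+d/2)-E(\pi)<0,$$
which contradicts the $J$-optimality of $\sigma^n$. The last claim follows from the continuity of $E$ on its domain. ∎

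Conversely, every run from a stationary plan is constant. So it suffices to study stationary plans. We use the standard optimality conditions in the following form.

**Lemma 5 (Cell potentials).** A feasible plan $\pi>0$ is $J$-optimal if and only if there are *potentials* $\alpha:J\to\mathbb R$ and $\beta:Y\to\mathbb R$ with
$$g=\alpha\oplus\beta\ \text{ on }J\times Y,\qquad-\alpha(x)\in\partial\varphi_1(u(x)),\qquad-\beta(y)\in\partial\varphi_2(v(y)).\tag{4}$$
For $J=X$ this characterizes global optimality.

*Proof.* Sufficiency is the subgradient inequality. For necessity, note that the functions $\alpha\oplus\beta$ allowed by the two inclusions form a nonempty polyhedron. If $g$ lies outside it, separation gives a direction $d$ supported on $J\times Y$ with
$$\langle g,d\rangle+\sum_{x\in J}\ \sup_{p\in\partial\varphi_1(u(x))}p\,\mathrm P_Xd(x)+\sum_{y}\ \sup_{p\in\partial\varphi_2(v(y))}p\,\mathrm P_Yd(y)<0.$$
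The left side is the directional derivative of $E$ at $\pi$, so $\pi$ is not $J$-optimal. ∎

**Lemma 6 (Positivity).** If $\varphi_2$ has no kink, or if the decomposition is connected, then every stationary plan is positive.

*Proof.* Let $\pi$ be stationary. No feasible perturbation $d$ within one cell can raise a zero entry $(x,y)$. Otherwise convexity would give
$$E(\pi+td)-E(\pi)\le\varepsilon\, d(x,y)\,t\log t+O(t),$$
which is negative for small $t$. We exhibit such a perturbation whenever $\pi$ has a zero entry.

We use the following fact. If a marginal density vanishes somewhere, then $0$ lies in the domain of its entropy function. That density can then be raised slightly where it is zero and lowered slightly where it is positive.

Suppose $\varphi_2$ has no kink. Then every positive $v(y)$ is interior to $\operatorname{dom}\varphi_2$. Let $\pi(x,y)=0$. If $u(x)=0$, add mass at $(x,y)$. Otherwise move mass to $(x,y)$ from a positive entry $(x,y')$.

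Suppose the decomposition is connected. If $\pi=0$, add mass anywhere. Next let $x,x'$ share a cell, with $\pi(x,y)>0=\pi(x',y)$.

- If $u(x')=0$, move mass from $(x,y)$ to $(x',y)$.
- Otherwise choose $y'$ with $\pi(x',y')>0$. Move equal amounts from $(x,y)$ and $(x',y')$ to $(x',y)$ and $(x,y')$.

By connectivity, each column $\pi(\cdot,y)$ is therefore positive or zero, and at least one is positive. If a zero column exists, move mass into it from a positive column within one row. ∎

On a connected decomposition, the cell potentials can disagree only by additive constants. The next lemma uses the gluing argument of [4]. The same constants play an important role in the unbalanced Sinkhorn algorithm [15].

**Lemma 7 (Shift intervals).** Let the decomposition be connected and let $\pi$ be stationary. There are $\alpha:X\to\mathbb R$, $\beta:Y\to\mathbb R$ and compact intervals $T_x\subset T$, for $x\in X$, such that $g=\alpha\oplus\beta$ and:

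1. $-\alpha(x)-t\in\partial\varphi_1(u(x))$ for all $t\in T_x$;
2. $-\beta(y)+t\in\partial\varphi_2(v(y))$ for all $t\in T$ and all $y$;
3. $T_x\cap T_{x'}\neq\emptyset$ whenever $x$ and $x'$ share a cell.

*Proof.* By Lemmas 5 and 6, each cell has potentials $(\alpha_J,\beta_J)$. If $x\in J\cap J'$, then $\alpha_J(x)+\beta_J=\alpha_{J'}(x)+\beta_{J'}$. By connectivity, $\beta_J=\beta-t_J$ for a single function $\beta$ and constants $t_J$. Hence $\alpha(x)=g(x,y)-\beta(y)$ does not depend on $y$, and $\alpha_J=\alpha+t_J$ on $J$.

Let $T_x$ be the convex hull of $\{t_J:J\ni x\}$, and let $T$ be the convex hull of all $t_J$. The claims follow because subdifferentials are intervals. ∎

### 3.2 Necessary and sufficient conditions

**Theorem 8.** Fix a finite set $X$, a decomposition, $\varepsilon>0$, and entropy functions $\varphi_1,\varphi_2$ as in Definition 1. Every admissible run converges to $\pi^\dagger$, for all $Y,\mu,\nu,c$, if and only if at least one of the following holds:

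- (i) $\varphi_2$ has no kink;
- (ii) the decomposition is connected, and $\varphi_1$ has no kink or is an equality constraint;
- (iii) the decomposition is complete.

If none holds, there are data with $|Y|\le2$ and a positive, non-optimal plan from which every run is constant.

*Proof. Sufficiency.* By Lemma 4 it is enough to show that every stationary plan is optimal. Such a plan is positive by Lemma 6.

In case (i) we argue as in [9]. Every $\beta_J$ equals $-\varphi_2'(v)$. So the $\alpha_J$ agree on overlaps, and (4) holds with $J=X$.

In the other cases we use Lemma 7 and find $t\in T$ such that $(\alpha+t,\beta-t)$ satisfies (4) on $X$.

- If $\varphi_1$ is an equality constraint, then $\partial\varphi_1(u(x))=\mathbb R$, and any $t\in T$ works.
- If $\varphi_1$ has no kink, each $T_x$ is a point. These points coincide by connectivity.
- If the decomposition is complete, the intervals $T_x$ meet pairwise. They therefore have a common point.

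*Necessity.* Assume that (i)–(iii) all fail. Choose a kink $s_2$ of $\varphi_2$ and an interval $[p_2-\delta,p_2+\delta]\subset\partial\varphi_2(s_2)$ with $\delta>0$.

We may prescribe $Y$, a positive function $u:X\to\operatorname{dom}\varphi_1$, and the gradient $g$. Indeed, let $\mu(x)=M$ for all $x$, let $\nu$ be uniform with mass $M\sum_xu(x)/s_2$, and set
$$\pi(x,y)=\frac{Mu(x)}{|Y|},\qquad c(x,y)=g(x,y)+\varepsilon\log\frac{\|\nu\|}{u(x)}.$$
Then $v\equiv s_2$ and (1) holds. For large $M$ we also have $c\ge0$.

*Case 1: the decomposition is disconnected.* Choose a nonconstant $\sigma:X\to\{\pm1\}$ that is constant on each cell. Choose a positive $s_1\in\operatorname{dom}\varphi_1$ and $p_1\in\partial\varphi_1(s_1)$. Put
$$Y=\{\pm1\},\qquad u\equiv s_1,\qquad g(x,y)=-p_1-p_2+\delta\sigma(x)y.$$
On each cell, (4) holds with $\alpha=-p_1$ and $\beta(y)=-p_2+\delta\sigma y$. But $g$ is not of the form $\alpha\oplus\beta$ on $X\times Y$. So $\pi$ is stationary and not optimal.

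*Case 2: the decomposition is connected.* Then $\varphi_1$ has a kink $s_1$, and its domain has interior. After decreasing $\delta$, choose $[p_1-\delta,p_1+\delta]\subset\partial\varphi_1(s_1)$. Let $s_0$ be an interior point at which $\varphi_1$ has a derivative $p_0$. Since (iii) fails, there are points $x_+,x_-$ that share no cell.

Let $Y$ be a single point and put
$$(u,g)=(s_0,\,-p_0-p_2\pm\delta)\ \text{ at }x_\pm,\qquad(u,g)=(s_1,\,-p_1-p_2)\ \text{ elsewhere}.$$
On a cell that avoids $x_\mp$, condition (4) holds with $\beta=-p_2\pm\delta$ and $\alpha=g-\beta$. Every cell avoids one of the two points, so $\pi$ is stationary. Global potentials would satisfy $\alpha(x_\pm)=-p_0$, forcing both $\beta=-p_2+\delta$ and $\beta=-p_2-\delta$. Hence $\pi$ is not optimal. ∎

**Remark 9 (Complete decompositions are large).** Two partitions with at least two cells each never form a complete decomposition. Otherwise any two points in different cells of the first would share a cell of the second. These pairs connect $X$, so the second partition would have only one cell.

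With $n$ points and cells of at most $b\ge2$ points, completeness requires $K\ge(n-1)/(b-1)$. Equality is attained by the parallel classes of lines in an affine space over a field with $b$ elements.

## 4 The limiting error for total variation penalties

In this section $\varphi_1=\varphi_2=\varphi_\lambda^{\mathrm{TV}}$ and $\|\mu\|=1$.

### 4.1 The exact worst case

**Definition 10 (Separation number).** Two sets $A,B\subset X$ are *separated* if no cell meets both. The *separation number* is
$$\gamma=\max\big\{\min\{\mu(A),\mu(B)\}:\ A,B\text{ separated}\big\}\in[0,\tfrac12].$$
The *worst limiting error* $W$ is the supremum of $\lim_kE(\pi^k)-E(\pi^\dagger)$ over all finite $Y$, all $\nu$ with $\|\nu\|\le1$, all $c\ge0$, all $\varepsilon>0$ and all admissible runs.

**Theorem 11.** Every decomposition satisfies $W\ge2\lambda\gamma$, and every connected decomposition satisfies
$$W=2\lambda\gamma.$$
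Moreover, for each fixed $\varepsilon\in(0,\lambda)$ there are data as in Definition 10 and a stationary plan $\pi$ with
$$E(\pi)-E(\pi^\dagger)\ge2\lambda\gamma-\varepsilon\big(3+\log(\lambda/\varepsilon)\big).\tag{5}$$

*Proof. Upper bound.* Let the decomposition be connected. By Lemma 4 it suffices to bound the error of a stationary plan $\pi$.

First, $u\le1$. If $u(x)>1$, then (4) gives $\alpha(x)=-\lambda$ and $\beta\le\lambda$. Hence $g(x,\cdot)\le0$, and
$$u(x)=\sum_ye^{(g(x,y)-c(x,y))/\varepsilon}\nu(y)\le1,$$
a contradiction. The same argument applies to the density $u^\dagger$ of $\pi^\dagger$. Thus $|u^\dagger-u|\le1$.

Take $\alpha,\beta,T_x,T$ from Lemma 7. Item 2 of that lemma gives $|T|\le2\lambda$. For $t\in T$, let $t_x$ be the point of $T_x$ closest to $t$. Apply the subgradient inequality to the three parts of $E$, with the subgradients $g=(\alpha+t)\oplus(\beta-t)$, $-\alpha(x)-t_x$ and $-\beta(y)+t$. The terms in $y$ cancel, leaving
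$$E(\pi^\dagger)-E(\pi)\ge\sum_x(t-t_x)\big(u^\dagger(x)-u(x)\big)\mu(x).$$
Put $A_s=\{x:\max T_x<s\}$ and $B_s=\{x:\min T_x>s\}$. Then
$$E(\pi)-E(\pi^\dagger)\le\sum_x\operatorname{dist}(t,T_x)\,\mu(x)=\int_{\min T}^t\mu(A_s)\,ds+\int_t^{\max T}\mu(B_s)\,ds.$$

By item 3 of Lemma 7, the sets $A_s$ and $B_s$ are separated. Choose $t=\sup\{s\in T:\mu(A_s)\le\gamma\}$, which is defined since $A_{\min T}=\emptyset$. For $s<t$ we have $\mu(A_s)\le\gamma$. For $s\in T$ with $s>t$ we have $\mu(A_s)>\gamma$, and hence $\mu(B_s)\le\gamma$. The error is therefore at most $\gamma|T|\le2\lambda\gamma$.

*Lower bound.* It suffices to prove (5) and let $\varepsilon\to0$. We may assume $\gamma>0$ and $\varepsilon\log(1/\gamma)\le2\lambda$, since otherwise the right side of (5) is negative.

Let $A,B$ be separated sets of mass at least $\gamma$, let $Y$ be a single point, and put $\eta=\varepsilon/\lambda$. Define $\pi=u\mu$, with $u=\eta$ on $B$ and $u=1$ elsewhere. Give $\nu$ the mass $m=\|\pi\|\in[\gamma,1]$, so that $v=1$. Set $\kappa=\varepsilon\log(1/m)\in[0,2\lambda]$ and
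$$c=2\lambda-\kappa\ \text{ on }A,\qquad c=\varepsilon\log(1/\eta)\ \text{ on }B,\qquad c=0\ \text{ elsewhere}.$$
Then $g=2\lambda$ on $A$ and $g=\kappa$ elsewhere.

On a cell that avoids $A$, condition (4) holds with $\alpha=\lambda$ and $\beta=\kappa-\lambda$. A cell that meets $A$ avoids $B$, so $u=1$ on it. There (4) holds with $\beta=\lambda$ and $\alpha=g-\lambda$. Thus $\pi$ is stationary.

Now move the mass $(1-\eta)\gamma$ from $A$ to $B$, keeping $0\le u\le1$. Neither marginal penalty changes. The new KL term is at most $m\log(1/m)\le1$, and the old one is non-negative. So $E$ decreases by at least
$$(1-\eta)\gamma\Big(2\lambda-\varepsilon\log\frac1\gamma-\varepsilon\log\frac1\eta\Big)-\varepsilon.$$
Since $\gamma\le1/2$ and $\gamma\log(1/\gamma)\le1$, this proves (5). ∎

**Remark 12 (Local cells are asymptotically the worst).** Let $\mu$ be uniform on $\{1/N,\dots,1\}^d$, and let all cells have diameter at most $h$. The sets $\{x_1<(1-h)/2\}$ and $\{x_1>(1+h)/2\}$ are separated, so
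$$\gamma\ge\frac{1-h}2-\frac1N.$$
For the staggered partitions of [9], with a fixed number of pixels per cell, it follows that $W\to\lambda$ as $N\to\infty$. No connected decomposition has a larger worst limiting error. Adding further partitions with cells of vanishing diameter does not change this limit.

### 4.2 How many partitions are needed

We now minimize $\gamma$ over all decompositions. Bounds of order $(\log D)/D$ for two non-adjacent sets in graphs of degree $D$ are known from dispersers [13] and bipartite holes [1], and we use the standard probabilistic arguments of that subject. Our graphs consist of $K$ families of disjoint cliques. This creates a second obstruction, of size $2^{-K}$.

**Theorem 13.**

(a) If a decomposition has $K$ partitions and all cells have mass at most $\delta$, then
$$W\ge2\lambda\big(2^{-K}-\sqrt\delta\big).$$
For each $K\ge2$ there are connected decompositions of uniform measures, with $K$ partitions and arbitrarily small cell masses, for which $W\le2\lambda\,2^{-K}$.

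(b) Fix an integer $b\ge2$ and $\eta\in(0,1/4]$, and put $L=\max\{1,1/(b\eta)\}\log(1/\eta)$. Let $\mu$ be uniform on $n$ points, where $n$ is a sufficiently large multiple of $b$. The least number of partitions into cells of at most $b$ points that achieves $W\le2\lambda\eta$ lies between $L/2$ and $100L$.

*Proof.* By Theorem 11 it suffices to bound $\gamma$, using connected decompositions for the upper bounds.

(a) Colour the cells of each partition red or blue, independently and uniformly. Let $A$ consist of the points whose $K$ cells are all red, and $B$ of those whose cells are all blue. These sets are separated, and each has expected mass $2^{-K}$.

Two points that share no cell belong to $A$ independently. The points sharing a cell with a given point have mass at most $K\delta$. Hence $\operatorname{Var}\mu(A)\le K\delta2^{-K}$, and likewise for $B$. The two variances sum to at most $\delta$. For some colouring, both masses are therefore at least $2^{-K}-\sqrt\delta$.

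For the construction, let $X=\{1,\dots,N\}^K$, and let the $j$-th partition group the points by their $j$-th coordinate. This decomposition is connected for $K\ge2$, and its cells have mass $1/N$. Separated sets have disjoint projections on every coordinate. So $\mu(A)\mu(B)\le4^{-K}$, and $\gamma\le2^{-K}$.

(b) *Lower bound.* Suppose that a fixed $K$ achieves $\gamma\le\eta$ for infinitely many $n$. The proof of (a) gives $2^{-K}\le\eta$, so $K\ge\log(1/\eta)$.

Next choose $A$ uniformly among the sets of $\lfloor\eta n\rfloor+1$ points. Let $B$ consist of the points that share no cell with a point of $A$. Each point shares a cell with at most $Kb$ points, itself included, so
$$\mathbb E\,\mu(B)\ge(1-\eta)^{Kb}-o(1).$$
Since $\mu(A)>\eta$, we must have $\mu(B)\le\eta$. Thus $(1-\eta)^{Kb}\le\eta$, which gives $K\ge\log(1/\eta)/(2b\eta)$. Together the two bounds give $K\ge L/2$.

*Upper bound.* Let $s=\lceil\eta n\rceil$ and $p=\min\{1,b\eta/4\}$. Generate a partition by a uniformly random bijection from $X$ to $n$ slots, grouped into blocks of $b$. Fix disjoint sets $A,B$ of $s$ points each, and reveal the slots of their points one at a time. Let $Z$ count the *collisions*, that is, the points that land in a block already in use.

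In the end $2s-Z$ blocks are in use. Given the set of occupied slots, the slots of $A$ are uniform among $\binom{2s}s\ge4^s/(2s+1)$ possibilities. At most $2^{2s-Z}$ of these leave $A$ and $B$ separated. Therefore
$$\mathbb P(A,B\text{ separated})\le(2s+1)\,\mathbb E\,2^{-Z}.$$

Suppose $i\ge s$ points have been placed with fewer than $s/4$ collisions. Then at least $3i/4$ blocks are in use, and they contain at least $3bi/4-i\ge bs/4$ free slots. The next point thus collides with probability at least $p$. It follows that $Z$ stochastically dominates $\min\{s/4,\mathrm{Bin}(s,p)\}$, and
$$\mathbb E\,2^{-Z}\le2^{-s/4}+(1-p/2)^s\le2e^{-ps/6}.$$

There are at most $(e/\eta)^{2s}$ pairs $(A,B)$. Take $K_0=\lfloor12\log(e/\eta)/p\rfloor+1$ independent partitions. The probability that some pair is separated is at most
$$(e/\eta)^{2s}\,(4s+2)^{K_0}\,e^{-K_0ps/6},$$
which tends to zero as $n\to\infty$. So some choice has $\gamma\le\eta$. Two further partitions into staggered consecutive pairs make the decomposition connected. Finally, $K_0+2\le100L$. ∎

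## 5 Quadratic cost on a grid

### 5.1 Setup

Let $X=\{1/N,2/N,\dots,1\}$ with $\mu(x)=1/N$, and let $c(x,y)=|x-y|^2$. Let $Y\subset[r,1]$ be finite, and let $\nu$ have mass $m\in(0,1)$. The cells are sets of consecutive grid points of diameter at most $h$, where $0<2h<r$. We allow all such sets, so a run may choose its cells adaptively.

**Assumption 14.** For some $\lambda$, the function $\varphi_1$ is affine with slope $-\lambda$ on $[0,1]$, and
$$[-\lambda,-\lambda+2]\subset\partial\varphi_1(1),\qquad[\lambda-5,\lambda+4]\subset\partial\varphi_2(1).$$

The assumption holds in each of the following cases:

- partial transport, $\varphi_1=\varphi_2=\varphi_\lambda^{\mathrm{par}}$, with $\lambda\ge5/2$;
- total variation, $\varphi_i=\varphi^{\mathrm{TV}}_{\lambda_i}$, with $\lambda_1\ge1$ and $\lambda_2\ge\lambda_1+4$;
- either of these source penalties, combined with the hard constraint $\mathrm P_Y\pi=\nu$.

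The total variation case satisfies every hypothesis of the convergence results in [9] except differentiability.

### 5.2 A barrier for the iterates

To the left of the target, a cell update favours the source points further to the right, while the kink of $\varphi_2$ keeps the mass of the cell fixed. As a result, the left region can never supply much more than it did initially.

**Theorem 15.** In the setting of Section 5.1 and under Assumption 14, let $\varepsilon>0$ and $\pi^0=\mu\otimes\nu$. For any batches and weights in (2), all iterates satisfy $\mathrm P_Y\pi^k=\nu$, $\mathrm P_X\pi^k\le\mu$ and
$$\mathrm P_X\pi^k\big([0,r-2h)\big)\le mr+\frac{\varepsilon}{2h}+\frac1N.\tag{6}$$

*Proof.* Put
$$z=r-2h,\qquad q=e^{4/(\varepsilon N)},\qquad\bar u(x)=\max\big\{m,\ \min\{1,e^{2h(x-z)/\varepsilon}\}\big\}.$$
Let $\mathcal K$ be the set of plans with $v=1$ and $u\le1$ that satisfy
$$\pi(A\times\{y\})\ge\nu(y)\,\frac{q^{|A|}-1}{q^N-1}\qquad\text{for all }A\subset X,\ y\in Y,\tag{7}$$
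$$\sum_{x'\le x}\big(u(x')-\bar u(x')\big)\le0\qquad\text{for all }x\in X.\tag{8}$$
This set is convex. It contains $\pi^0$, because $(q^j-1)/(q^N-1)\le j/N$ and $m\le\bar u$. Applying (7) to $\{x\}$ and to its complement gives
$$e^{-4/\varepsilon}\le\frac{\pi}{\mu\otimes\nu}\le e^{4/\varepsilon}\qquad\text{for }\pi\in\mathcal K.\tag{9}$$
We show that $S_J\pi\in\mathcal K$ for every $\pi\in\mathcal K$ and every cell $J$.

*Step 1: an auxiliary cell problem.* Let $\hat\pi$ minimize $\langle c,\cdot\rangle+\varepsilon\,\mathrm{KL}(\cdot|\mu\otimes\nu)$ among the plans that agree with $\pi$ outside $J\times Y$ and have $v=1$ and $u\le1$. Denote its source density by $\hat u$. Since $\pi$ is a positive competitor, $\hat\pi$ is positive, as in the proof of Lemma 6.

Apply Lemma 5 with the convex indicator functions of $[0,1]$ and $\{1\}$ as entropy functions. On $J\times Y$ we obtain
$$\hat\pi=e^{(\hat\alpha\oplus\hat\beta-c)/\varepsilon}\,\mu\otimes\nu,$$
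where $\hat\alpha\le0$, and $\hat\alpha=0$ wherever $\hat u<1$. If $\hat u=1$ on all of $J$, we shift the potentials by a constant. In either case we may assume $\max_J\hat\alpha=0$.

With $G(x)=\sum_ye^{(\hat\beta(y)-c(x,y))/\varepsilon}\nu(y)$, these relations give
$$\hat u=\min\{1,G\},\qquad\hat\alpha=-\varepsilon\log\max\{1,G\}\qquad\text{on }J.\tag{10}$$
The cost is 2-Lipschitz in $x$, and hence so are $\varepsilon\log G$ and $\hat\alpha$. In particular $-2\le\hat\alpha\le0$. Also, the values of $\hat\pi(\cdot,y)$ at neighbouring points of $J$ differ by a factor of at most $q$.

*Step 2: $\hat\pi$ satisfies (7).* Fix $y$, and let $\rho_1\le\dots\le\rho_w$ be the sorted values of $\hat\pi(\cdot,y)$ on $J$. For $j<w$, one of the $j$ points with the smallest values has a neighbour among the other points of $J$. Hence $\rho_{j+1}\le q\rho_j$. So $\rho_j/q^j$ is non-increasing, and
$$\frac{\rho_1+\dots+\rho_\ell}{\rho_1+\dots+\rho_w}\ge f_\ell:=\frac{q^\ell-1}{q^w-1}\qquad(0\le\ell\le w).$$

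Let $\ell=|A\cap J|$ and $i=|A\setminus J|$. The plans $\pi$ and $\hat\pi$ give the same mass to $J\times\{y\}$. Using (7) for $\pi$, we get
$$\begin{aligned}\hat\pi(A\times\{y\})&\ge(1-f_\ell)\,\pi\big((A\setminus J)\times\{y\}\big)+f_\ell\,\pi\big((A\cup J)\times\{y\}\big)\\&\ge\nu(y)\,\frac{(1-f_\ell)q^i+f_\ell\, q^{i+w}-1}{q^N-1}=\nu(y)\,\frac{q^{i+\ell}-1}{q^N-1}.\end{aligned}$$

*Step 3: $\hat\pi$ satisfies (8).* Let $F(x)=\sum_{x'\le x}(\hat u(x')-\bar u(x'))$, with $F(0)=0$. The update preserves the mass of $J$. So $F\le0$ to the left of $J$, and from the last point of $J$ onwards.

If $J\subset[z,1]$, then $\bar u=1\ge\hat u$ on $J$. Thus $F$ does not increase across $J$, and (8) holds.

Otherwise $J\subset[0,r-h]$. For neighbours $x<x'$ in $J$ and every $y\in Y$,
$$c(x,y)-c(x',y)=(x'-x)(2y-x-x')\ge2h/N.$$
Hence $G(x)\le e^{-2h/(\varepsilon N)}G(x')$. Suppose that $\hat u(x')<\bar u(x')$. Then $\hat u(x')<1$, so $\hat u(x')=G(x')$ by (10). Since $\log\bar u$ is $(2h/\varepsilon)$-Lipschitz,
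$$\hat u(x)\le e^{-2h/(\varepsilon N)}\hat u(x')<e^{-2h/(\varepsilon N)}\bar u(x')\le\bar u(x).$$
Thus $\hat u-\bar u$ is negative on an initial segment of $J$ and non-negative on the rest. Consequently $F$ is bounded on $J$ by the larger of its values just before $J$ and at the last point of $J$. Both are non-positive, so (8) holds.

*Step 4: $\hat\pi=S_J\pi$.* We now know that $\hat\pi\in\mathcal K$. Evaluate (9) at a point of $J$ where $\hat\alpha=0$. As $0\le c\le1$, this gives $-4\le\hat\beta\le5$. By Assumption 14, the pair $(\hat\alpha+\lambda,\hat\beta-\lambda)$ satisfies (4) for $\varphi_1$ and $\varphi_2$. Lemma 5 proves the claim.

*Step 5: batches and weights.* On $\mathcal K$, the restriction of $S_J\pi$ to $J\times Y$ depends only on the restriction of $\pi$ to $J\times Y$, by the definition of $\hat\pi$. A step (2) is therefore a succession of weighted single-cell updates. Each of them preserves the convex set $\mathcal K$. Hence $\pi^k\in\mathcal K$ for all $k$, and (8) yields
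$$\mathrm P_X\pi^k\big([0,z)\big)\le\frac1N\sum_{x<z}\bar u(x)\le mz+\frac1N\sum_{j\ge0}e^{-2hj/(\varepsilon N)}\le mr+\frac1N+\frac\varepsilon{2h}.\qquad∎$$

### 5.3 An error that persists under refinement

Let $N$ be a multiple of 8, let $Y=X\cap(1/8,3/8]$, and let $\nu(y)=2/N$. Then $m=1/2$, and we may take $r=1/8$. An efficient plan uses the source interval $[0,1/2]$. It draws mass $1/8$ from the left of the target, whereas (6) allows only about $1/16$.

**Corollary 16.** Fix entropy functions satisfying Assumption 14. For the data above, let $N\to\infty$, $\varepsilon\to0$ and $h\to0$, at arbitrary relative speeds. For each problem take any run from $\mu\otimes\nu$. Then
$$\liminf\ \inf_k\,\langle c,\pi^k\rangle\ge\frac7{1536},\qquad\limsup\,\langle c,\pi^\dagger\rangle\le\frac4{1536},$$
and
$$\liminf\ \inf_k\,\big(E(\pi^k)-E(\pi^\dagger)\big)\ge\frac1{512}.$$

*Proof.* Since $h$ is only an upper bound on the cell diameters, we may increase it so that $h\ge\sqrt\varepsilon$.

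*The penalties.* We have $-\lambda\in\partial\varphi_1(1)$ and $\lambda\in\partial\varphi_2(1)$. So the two marginal penalties of any plan sum to at least
$$P=\varphi_1(1)+m\varphi_2(1)+\lambda(1-m).$$
Equality holds if $u\le1$ and $v=1$. In particular $E(\pi)\ge P+\langle c,\pi\rangle$ for every plan.

*The minimizer.* Send the mass at $j/N$ to $1/8+\lceil j/2\rceil/N$, for $1\le j\le N/2$. This plan has $u\le1$ and $v=1$, and its cost tends to
$$\int_0^{1/2}\Big(\frac t2-\frac18\Big)^2dt=\frac1{384}.$$
Split $Y$ into a fixed number $R$ of nearly equal groups of consecutive points. Spread the mass sent into each group uniformly over that group. This keeps both marginals and changes the cost by $O(1/R)$. For large $N$, the density with respect to $\mu\otimes\nu$ is then at most $4R$, so the KL term is bounded. Passing to the limit and then letting $R\to\infty$ gives
$$\limsup E(\pi^\dagger)\le P+\frac1{384}.$$

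*The iterates.* Choose one iterate from each run, and let $\bar\pi$ be a weak* cluster point of these plans on $[0,1]^2$. Its target marginal has the quantile function $1/8+t/2$, for $t\in(0,1/2)$. By Theorem 15, its source marginal has Lebesgue density at most one and gives mass at most $1/16$ to $[0,1/8]$. The source quantile function is therefore $t+\zeta(t)$, where $\zeta$ is non-decreasing and $\zeta(t)\ge1/16$ for $t>1/16$.

On the line, the monotone coupling minimizes the quadratic cost for given marginals [14, Chapter 2]. Hence
$$\langle c,\bar\pi\rangle\ge\int_0^{1/2}\Big(\zeta(t)+\frac t2-\frac18\Big)^2dt.$$
Replacing $\zeta$ by $\max\{\zeta,1/16\}$ does not increase this integral, because $1/16+t/2-1/8<0$ for $t\le1/16$. After this replacement, expand the square. The mixed term is non-negative by Chebyshev's integral inequality, since both factors are non-decreasing and $t/2-1/8$ has mean zero. Therefore
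$$\langle c,\bar\pi\rangle\ge\frac12\cdot\frac1{16^2}+\frac1{384}=\frac7{1536}.$$
All three claims now follow from $E\ge P+\langle c,\cdot\rangle$. ∎

**Remark 17 (Higher dimensions).** Theorem 15 is one-dimensional, but non-optimal stationary plans exist for the quadratic cost in every dimension. Let $\mu$ be a probability measure on a grid in $[-1,1]^d$, let $Y=\{0\}$, and let $\varphi_1=\varphi_2=\varphi^{\mathrm{TV}}_\lambda$.

For each sign vector $\sigma$, put $Q_\sigma=\{x:\sigma_ix_i>1/2\text{ for all }i\}$ and choose $\tau_\sigma\in(d-3/4,d)$. Outside these corners we have $|x|^2\le d-3/4$. Set $u(x)=\min\{1,e^{(\tau_\sigma-|x|^2)/\varepsilon}\}$ on $Q_\sigma$, and $u=1$ elsewhere. Let $\|\nu\|=\|u\mu\|$ and $\kappa=\varepsilon\log(1/\|\nu\|)$, and assume $2\lambda\ge d+\kappa$.

A cell of diameter at most one meets at most one corner $Q_\sigma$; if it meets none, choose any $\sigma$. On this cell, (4) holds with
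$$\alpha(x)=\lambda-(\tau_\sigma-|x|^2)_+,\qquad\beta=\tau_\sigma+\kappa-\lambda.$$
So $u\mu$ is stationary for all such cells. It is not optimal if two corners with different $\tau_\sigma$ both contain points where $u<1$, since these points force different values of $\beta$.

**Conclusion.** In the setting of [9], differentiability of $\varphi_1$ can be dropped for all the admissible strategies. On connected decompositions, that of $\varphi_2$ can be dropped instead. With two nontrivial partitions, both cannot be dropped together, whatever the weights. The Kullback–Leibler penalties used in the experiments of [9] are not affected by these counterexamples. Our bounds concern iterations of the form (2). They leave open what global updates or coarse-to-fine initializations can achieve for partial transport.
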